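\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\supp}{\mathsf{supp}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The Best $K$-Point Input for the Amplitude-Constrained AWGN Channel:
Uniqueness, No Spurious Stationary Points, and Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of mutual information over inputs with at most $K$ mass points in $[-A,A]$, with free locations and probabilities, for the additive white Gaussian noise (AWGN) channel. This nonconvex problem determines $K_\varepsilon(A)$, the fewest mass points that come within $\varepsilon$ of capacity. We prove that, for every $A$ and every $K\ge2$, its first-order conditions have at most one solution with exactly $K$ mass points, and that such a solution is the unique global maximizer. The best $K$-point input is therefore unique and symmetric, and there is no other local maximum. The same holds when an average-power constraint is added. Under the amplitude constraint alone, the uniqueness results extend to every analytic P\'olya frequency noise that satisfies an integrability condition, which covers logistic noise and noncoherent Rayleigh fading. For these channels we also prove that the capacity-achieving input gains mass points one at a time as $A$ grows. Finally, for Gaussian noise, we use recent results on the exact optimizer to evaluate $\lim A^{-4/3}K_\varepsilon(A)$ when $\varepsilon=\exp(-tA^{2/3})$, for every fixed $t>0$.
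\end{abstract}

\section{Introduction}
Consider the channel
\begin{equation}
Y=X+Z,\qquad |X|\le A,
\end{equation}
where $0<A<\infty$ and the noise $Z$ has density $g$ and is independent of $X$. The main case is the AWGN channel, in which $g$ is the standard normal density $\varphi$. For $X\sim P$, write $f_P$ for the density of $Y$ and $I(P)=I(X;Y)$. The capacity $C(A)$ is the maximum of $I(P)$. For the noises considered here it is attained by a unique input $P^*$, which has a finite number $K^*(A)$ of mass points.

\subsection{Problem Formulation}
Let $\cP_K(A)$ be the set of inputs on $[-A,A]$ with at most $K$ mass points, and let
\begin{equation}\label{eq:CK}
C_K(A):=\max_{P\in\cP_K(A)}I(P),\qquad
K_\varepsilon(A):=\min\{K:\ C_K(A)\ge C(A)-\varepsilon\}.
\end{equation}
The quantity $K_\varepsilon(A)$ was introduced by Barletta and Dytso~\cite{BDeps}. The set $\cP_K(A)$ is not convex. When $K<K^*(A)$, concavity of $I$ therefore does not show that the maximizer is unique or symmetric. Nor does it show that a local search finds $C_K(A)$, or that a search which fails to reach $C(A)-\varepsilon$ says anything about $K_\varepsilon(A)$.

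To treat a power constraint at the same time, for $\lambda\ge0$ we set
\begin{equation}\label{eq:U}
I_\lambda(P):=I(P)-\lambda\bbE[X^2],\qquad
U_P(x):=I_\lambda(P)+\lambda x^2-\sfD\big(g(\cdot-x)\,\|\,f_P\big).
\end{equation}
A finitely supported input $P$ on $[-A,A]$ is \emph{$\lambda$-stationary} if every mass point $x_j$ satisfies
\begin{equation}\label{eq:stat}
U_P(x_j)=0,\qquad U_P'(x_j)=0\ \text{ if }|x_j|<A,\qquad x_jU_P'(x_j)\le0\ \text{ if }|x_j|=A.
\end{equation}
These are the first-order conditions for $I_\lambda$ in the probabilities and locations of the existing mass points. We ask whether they already imply global optimality among all inputs with that many points.

\subsection{Literature Review}
For the AWGN channel, Smith~\cite{Smith} proved that $P^*$ is unique and finitely supported. Dytso, Yagli, Poor and Shamai~\cite{DYPS} bounded $K^*(A)$ by $O(A^2)$ by counting zeros. The growth rate $A^{4/3}$ predicted in~\cite{AM} was recently confirmed. The lower bound is due to Firdaus, Barletta and Dytso~\cite{FBD}, and the exact asymptotics to Li~\cite{Li} and to Fan, Zou, Gao and Wang~\cite{Fan}. Following local results in~\cite{BDevol}, the paper~\cite{Fan} also proves that $K^*(A)$ is nondecreasing with unit jumps, a question raised by Sharma and Shamai~\cite{SS}.

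These works concern the unrestricted maximizer. The closest to ours is~\cite[Sec.~2]{Fan}, which tests whether a symmetric stationary input achieves capacity and follows it through the amplitude where the test first fails. It does not address uniqueness of stationary inputs, or their optimality in $\cP_K(A)$, beyond that amplitude.

Rate bounds for inputs of restricted cardinality go back to Ozarow and Wyner~\cite{OW} and Wu and Verd\'u~\cite{WV}. Using the approximation theory of~\cite{MWY}, Barletta and Dytso~\cite{BDeps} showed that $K_\varepsilon(A)$ has order $A\sqrt{\log A}$ for $\varepsilon=A^{-\beta}$, $\beta\ge1$. For $\varepsilon=\rme^{-A}$ they placed it between $A\sqrt{\log A}$ and $A^{3/2}$, and they asked how $K_\varepsilon(A)$ relates to the exact optimizer.

Our main theorem is a channel counterpart of the theorem of Fleischer, Trushkin and Kieffer that a log-concave source has a unique locally optimal quantizer; see~\cite{Kieffer}. We use classical total positivity~\cite{Karlin}. For Gaussian noise, the bound of $2K$ zeros used below appears in~\cite{BDevol,Fan,Li}, and the determinants of Lemma~\ref{lem:zeros} appear in~\cite[Sec.~2.2]{Fan}. Proposition~\ref{prop:T} is modeled on the fundamental theorem of algebra for monosplines~\cite{MP}.

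\subsection{Outline and Contributions}
Section~\ref{sec:tools} develops the tools. The main one shows that the $2K$ possible zeros of $U_P$ can be prescribed freely, and that they determine the mass points through a monotone map that does not expand distances.

Section~\ref{sec:main} states and proves the results. Stationarity ties $2K-2$ zeros to the mass points. We show that the remaining two determine the input, and that their distance increases with $A$. This gives uniqueness under the amplitude constraint for the noise class defined below (Theorem~\ref{thm:peak}), and under amplitude and power constraints for Gaussian noise (Theorem~\ref{thm:power}). Theorem~\ref{thm:gap} evaluates $K_\varepsilon(A)$ for Gaussian noise when $\log(1/\varepsilon)$ has order $A^{2/3}$. It is the only result that relies on the preprints~\cite{Li,Fan}. Section~\ref{sec:concl} lists open problems.

\subsection{Notation}
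Logarithms are natural, $\sfD$ is relative entropy, and $*$ is convolution. Zeros are always real and counted with multiplicity. Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector. Local maxima refer to the weak topology.

\section{Tools and Preliminaries}\label{sec:tools}

\subsection{Admissible Noise and Optimality Conditions}
A positive probability density $g$ is \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item[(N1)] It is a P\'olya frequency function: $\det[g(y_j-x_l)]_{j,l=1}^m\ge0$ for all $m$, all $x_1<\dots<x_m$ and all $y_1<\dots<y_m$.
\item[(N2)] It extends holomorphically to a strip $|\operatorname{Im}\zeta|<\eta_0$, and for every $B>0$,
\[
\int \sup_{|s|\le B,\,|\eta|<\eta_0}|g(y-s+\rmi\eta)|\;L_B(y)\,\rmd y<\infty,
\qquad L_B(y):=1+\sup_{|s|\le B}|\log g(y-s)|.
\]
\end{itemize}
Examples are the Gaussian, logistic and hyperbolic secant densities, and the log-gamma density $\exp(Ny-\rme^y)/\Gamma(N)$. For these, (N1) is classical~\cite{Karlin} and (N2) follows from the explicit tails.

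Condition (N1) with $m=2$ makes $g$ log-concave. Hence $g$ is bounded and vanishes at infinity, and $|(\log g)'|\le2L_1$. By analyticity, $(\log g)'$ is strictly decreasing. Together with Cauchy's estimates, (N2) provides a dominating function for the limits and derivatives taken under integral signs below.

Unless stated otherwise, we work in one of two settings: either $g$ is admissible and $\lambda=0$, or $g=\varphi$ and $0<\lambda<1/2$. We put $\theta:=1-2\lambda\in(0,1]$.

\begin{lem}[Standard facts, cf.~\cite{Smith}]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item For compactly supported $P$, the function $U_P$ is real analytic and tends to $-\infty$ at $\pm\infty$. If $P_k\to P$ weakly within a fixed compact interval, then $I_\lambda(P_k)\to I_\lambda(P)$, and $U_{P_k}\to U_P$ locally uniformly with all derivatives.
\item Among all inputs on $[-A,A]$, $I_\lambda$ has a unique maximizer $P^*_\lambda$. It is characterized by $U_P\ge0$ on $[-A,A]$, and it has finite support.
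\item A local maximizer of $I_\lambda$ on $\cP_K(A)$ is $\lambda$-stationary. If it has fewer than $K$ mass points, it equals $P^*_\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Up to a constant, $U_P(x)=\lambda x^2+\int g(y-x)\log f_P(y)\,\rmd y$. Analyticity and continuity follow from (N2). The integral tends to $-\infty$ by Jensen's inequality, and it is $-x^2/2+O(|x|)$ for Gaussian noise.

The map $P\mapsto f_P$ is injective, because the Fourier transform of $g$ is nonzero near the origin and that of $P$ is entire. Thus $I_\lambda$ is strictly concave. Its derivative at $P$ toward $\delta_x$ is $-U_P(x)$, which gives the characterization. Since $\int U_P\,\rmd P=0$, the maximizer is supported on the finitely many zeros of $U_P$.

If $x_j$ has mass $p_j$, the derivative of $I_\lambda$ in $x_j$ is $-p_jU_P'(x_j)$. This gives \eqref{eq:stat} at a local maximizer. With fewer than $K$ points, every direction $\delta_x$ is feasible, so $U_P\ge0$ on $[-A,A]$.
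\end{proof}

\subsection{Counting Zeros}
Let $\kappa=g$ if $\lambda=0$, and let $\kappa$ be the $\mathcal N(0,1/\theta)$ density if $\lambda>0$. A \emph{$K$-mixture} and its \emph{potential} are
\begin{equation}
F(y)=\sum_{j=1}^Kc_j\kappa(y-t_j),\qquad U_F(x)=\int g(y-x)\log F(y)\,\rmd y,
\end{equation}
where $c_j>0$ and the \emph{centers} satisfy $t_1<\dots<t_K$. The weights need not sum to one. If $P$ has mass points $x_1<\dots<x_K$, completing the square shows that a suitable multiple $F$ of $\rme^{\lambda y^2}f_P(y)$ is a $K$-mixture with
\begin{equation}\label{eq:dict}
U_F=U_P,\qquad x_j=\theta t_j .
\end{equation}
This mixture determines $P$.

For a list $s=(s_1\le\dots\le s_m)$, let $\kappa_{s,l}(y)$ be $\partial_t^r\kappa(y-t)$ at $t=s_l$, where $r$ is the number of $l'<l$ with $s_{l'}=s_l$. Define $g_{s,l}$ in the same way.

\begin{lem}\label{lem:zeros}
Let $\omega>0$ be measurable, and suppose that each $|\kappa_{s,l}|\,\omega$ is bounded by a multiple of some $L_B$. For real $\beta_1,\dots,\beta_m$, not all zero, the function
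\[
H(x)=\int g(y-x)\sum_{l=1}^m\beta_l\kappa_{s,l}(y)\,\omega(y)\,\rmd y
\]
has at most $m-1$ zeros. If it has $m-1$ zeros and is positive to their right, then $(-1)^{m-l}\beta_l>0$ whenever $l=m$ or $s_l<s_{l+1}$.
\end{lem}
\begin{proof}
Taking divided differences in (N1) and passing to the limit gives $\det[\kappa_{s,l}(y_j)]\ge0$ for increasing $y_j$. The functions $\kappa_{s,l}$ are linearly independent, as their Fourier transforms near the origin show. The determinant is therefore a nonzero analytic function of $y$, and it is positive for almost all increasing $y$. The same holds for $g$. By the Cauchy--Binet formula, every nondecreasing list $z$ of length $m$ satisfies
\begin{equation}\label{eq:det}
\det\Big[\int g_{z,j}\,\kappa_{s,l}\,\omega\Big]_{j,l}
=\int_{y_1<\dots<y_m}\det[g_{z,j}(y_i)]\,\det[\kappa_{s,l}(y_i)]\prod_i\omega(y_i)\,\rmd y>0 .
\end{equation}
This matrix maps $\beta$ to the values of $H$ on the list $z$, with successive derivatives at repeated points. So $H$ cannot have $m$ zeros.

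If $H$ has zeros $z_1\le\dots\le z_{m-1}$, append a point $z_m$ to their right. By Cramer's rule, $\beta_l$ is $(-1)^{m-l}H(z_m)$ times a minor, divided by \eqref{eq:det}. For the stated $l$, that minor is again of the form \eqref{eq:det}, with $z_m$ and $s_l$ deleted from the lists. It is therefore positive.
\end{proof}

A nonzero variation $(\dot c,\dot t)$ of a $K$-mixture changes the potential by $\dot U(x)=\int g(y-x)\dot F(y)/F(y)\,\rmd y$. Apply Lemma~\ref{lem:zeros} with $\omega=1/F$, first to the list $(t_1,t_1,\dots,t_K,t_K)$ and then to that list with one copy of $t_i$ removed. We obtain:
\begin{itemize}
\item[(Z1)] $\dot U$ has at most $2K-1$ zeros. If it has that many and is positive to their right, then $\dot t>0$.
\item[(Z2)] If $\dot t_i=0$, then $\dot U$ has at most $2K-2$ zeros. If it has that many and is positive to their right, then $\dot t_{i'}>0$ for all $i'>i$.
\end{itemize}
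The derivative $U_F'$ is the variation with $\dot c=0$ and $\dot t=-\mathbf 1$. Also $U_F\to-\infty$ at $\pm\infty$ by Jensen's inequality. Rolle's theorem gives:
\begin{itemize}
\item[(Z3)] The number of zeros of $U_F$ is even and at most $2K$.
\end{itemize}

\subsection{Mixtures with Prescribed Zeros}
The bound (Z3) is attained for every placement of the zeros.

\begin{prop}\label{prop:T}
For every $z\in\bbR^{2K}$, exactly one $K$-mixture has a potential with zeros $z_1,\dots,z_{2K}$. Its vector of centers $T(z)$ is a $C^1$ function of $z$, invariant under permutations of $z$. The Jacobian $J_{ij}=\partial T_i/\partial z_j$ satisfies
\begin{equation}\label{eq:J}
J_{ij}>0,\qquad \sum_jJ_{ij}=1,\qquad
J_{ij}J_{i'j'}>J_{ij'}J_{i'j}\quad\text{if } i<i'\text{ and }z_j<z_{j'} .
\end{equation}
\end{prop}
\begin{proof}
\emph{Uniqueness.} For two different $K$-mixtures $F$ and $\tilde F$, take $\omega=(\log F-\log\tilde F)/(F-\tilde F)$, extended by continuity. Then $\omega>0$ and $\max\{F,\tilde F\}\,\omega\le1+|\log F-\log\tilde F|$. The difference $F-\tilde F$ involves at most $2K$ centers. By Lemma~\ref{lem:zeros}, $U_F-U_{\tilde F}$ has at most $2K-1$ zeros, so the two potentials cannot share $2K$ zeros.

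\emph{Existence.} We show that the set of attainable $z$ is nonempty, open and closed. We use the bounds
\begin{equation}\label{eq:twobounds}
\log c_j+\int g(y-x)\log\kappa(y-t_j)\,\rmd y\ \le\ U_F(x)\ \le\ \log\int g(y-x)F(y)\,\rmd y .
\end{equation}
Choose equal weights so large that the lower bound is positive at $x=t_j$. Then move the centers so far apart that the upper bound is negative at the midpoints between them. This potential has $2K$ zeros, so the set is nonempty.

The condition on the zeros says that the divided differences $U_F[z_1,\dots,z_l]$, $1\le l\le2K$, vanish. They are $C^1$ in $(c,t,z)$. Their differential in $(c,t)$ is invertible by (Z1). The implicit function theorem gives openness and $C^1$ dependence on $z$.

For closedness, let mixtures $F_k$ have zero lists $z^{(k)}\to z$, all contained in $[-B,B]$. Their potentials are negative outside $[-B,B]$. Apply the lower bound in \eqref{eq:twobounds} at $x=t_j$ if $|t_j|>B$, and at $x=z_1^{(k)}$ otherwise. In both cases $U_{F_k}(x)\le0$ and $|x-t_j|\le2B$, so the weights are bounded.

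Along a subsequence, the weights converge and the centers converge in $[-\infty,\infty]$. Then $F_k$ converges pointwise and boundedly to a function $F$ that is zero or a mixture with at most $K$ centers. The upper bound in \eqref{eq:twobounds} at $z_1^{(k)}$ excludes $F=0$. Thus some component has a positive limiting weight and a finite limiting center, which bounds $|\log F_k|$ by a multiple of some $L_{B'}$. It follows that $U_{F_k}\to U_F$ locally uniformly with all derivatives. So $U_F$ has the zeros $z$, and by (Z3) the mixture $F$ has exactly $K$ centers.

\emph{Jacobian.} Translating $z$ translates the mixture, so the rows sum to one. Write the potential as
\begin{equation}\label{eq:factor}
U(x)=-R(x,z)\prod_{l=1}^{2K}(x-z_l).
\end{equation}
Here $R=-U[z_1,\dots,z_{2K},x]$ is $C^1$, and it is positive by (Z3) and the behavior at infinity. Differentiating in a direction $\dot z$ gives
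\[
\dot U(x)=R\sum_j\dot z_j\prod_{l\ne j}(x-z_l)-\dot R\prod_l(x-z_l).
\]
If $\dot z$ is the $j$th unit vector $e_j$, then $\dot U=Q(x)\prod_{l\ne j}(x-z_l)$ with $Q(z_j)>0$. By (Z1), $Q$ has no zeros. It is therefore positive, and (Z1) gives $J_{ij}>0$ for all $i$.

Next let $z_j<z_{j'}$ and $\dot z=e_{j'}-(J_{ij'}/J_{ij})e_j$, so that $\dot t_i=0$. Now $\dot U=Q(x)\prod_{l\ne j,j'}(x-z_l)$ with $Q(z_{j'})=(z_{j'}-z_j)R(z_{j'},z)>0$. By (Z2), $Q$ is positive everywhere and $\dot t_{i'}>0$ for $i'>i$. This is the last inequality in \eqref{eq:J}.
\end{proof}

In particular, $T$ is increasing and is $1$-Lipschitz in the maximum norm.

\subsection{Flatness of the Optimal Gaussian Output}\label{sec:flat}
This subsection is needed only for Theorem~\ref{thm:gap}. Here $g=\varphi$, $\lambda=0$ and $A\to\infty$. Put
\[
n:=A^{1/3},\qquad q(s):=\Big(\frac{3\pi}{2}(1-|s|)\Big)^{1/3},\qquad
\mu^*:=\sqrt{2\pi\rme}\,\rme^{C(A)}P^*,\qquad F^*:=\varphi*\mu^* .
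\]
Then $U^*:=U_{P^*}=\varphi*\log F^*$. We use two known results.
\begin{itemize}
\item[(F1)] \cite[Thm.~1.2]{Fan} The measure $A^{-4/3}\sum_{x\in\supp(P^*)}\delta_{x/A}$ converges weakly to $q(s)\,\rmd s/(2\pi)$ on $[-1,1]$. If mass points $x(A)$ satisfy $x(A)/A\to s$ with $0<|s|<1$, then both spacings adjacent to $x(A)$ are asymptotic to $2\pi/(nq(s))$.
\item[(F2)] \cite[Prop.~2]{Li} On $[-A,A]$ we have $\rme^{-2}\le F^*\le\rme$. The total mass of $\mu^*$ is $2A+O(1)$.
\end{itemize}
Write $a\lesssim b$ if $a\le A^{c}b$ for all large $A$, where $c$ depends only on parameters that are held fixed. For example, $|\log F^*(y)|\lesssim1+y^2$ on $\bbR$. Let $\gamma_z$ be the $\mathcal N(z,n^2)$ density. For $E\subset[-1,1]$, let $E_A$ be the set of points within distance $n^{5/2}=o(A)$ of $AE$.

\begin{lem}[Localization]\label{lem:loc}
Fix $r>0$ and let $|z|\le A$. Let $\nu$ be a signed measure with $|\nu|([x,x+1])\lesssim1+x^2$ and $\int_{|y-z|\le n^{5/2}}|\varphi*\nu|\,\rmd y\lesssim\rme^{-r^2n^2/2}$. Then
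\[
\Big|\int\gamma_z(x)\rme^{\rmi\xi x}\,\rmd\nu(x)\Big|\lesssim\rme^{(\xi^2-r^2n^2)/2}\quad\text{for }|\xi|\le rn,
\qquad \|\varphi*(\gamma_z\nu)\|_\infty\lesssim\rme^{-r^2n^2/2}.
\]
\end{lem}
\begin{proof}
A Gaussian integral gives $\gamma_z(x)\rme^{\rmi\xi x}=(\varphi*\psi)(x)$, where $\psi$ is a modulated $\mathcal N(z,n^2-1)$ density multiplied by $\exp\big(\frac{\xi^2n^2}{2(n^2-1)}\big)$. For $|\xi|\le rn$ this factor is $O(\rme^{\xi^2/2})$. The first integral equals $\int\psi\cdot(\varphi*\nu)$, and the region $|y-z|>n^{5/2}$ contributes $\lesssim\rme^{(\xi^2-n^3)/2}$. This proves the first bound. For $|\xi|>rn$ the same integral is $\lesssim1$. Multiplying by $\rme^{-\xi^2/2}$ and inverting the Fourier transform gives the second bound.
\end{proof}

\begin{lem}[Flatness]\label{lem:flat}
Let $E\subset\{0<|s|<1\}$ be compact and let $0<r<\min_Eq$. Then
\[
\int_{E_A}|F^*-1|\,\rmd y\lesssim\rme^{-r^2n^2/2},\qquad \sup_{E_A}|U^*|\lesssim\rme^{-r^2n^2}.
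\]
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Statements}

\begin{thm}[Amplitude constraint]\label{thm:peak}
Let the noise be admissible, for instance Gaussian, and let $\lambda=0$. There are thresholds $0=A_1<A_2<\cdots$, tending to infinity, such that the following hold for every $K\ge2$ and $A>0$.
\begin{enumerate}
\item If $A>A_{K-1}$, exactly one stationary input has exactly $K$ mass points, and it is the only input in $\cP_K(A)$ that attains $C_K(A)$. If $A\le A_{K-1}$, no stationary input has exactly $K$ mass points.
\item The function $I$ has exactly one local maximizer on $\cP_K(A)$. It is symmetric if $g$ is even.
\item $K^*(A)=K$ if and only if $A_{K-1}<A\le A_K$.
\item If $A>A_K$ and $P$ is the maximizer, there are $-A<u<v<A$ with $\{x\in[-A,A]:U_P(x)<0\}=(u,v)\setminus\supp(P)$.
\end{enumerate}
\end{thm}

\begin{thm}[Amplitude and power constraints]\label{thm:power}
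Let the noise be Gaussian, and let $A>0$, $S>0$ and $K\ge2$. On the set $\{P\in\cP_K(A):\bbE[X^2]\le S\}$, the function $I$ has exactly one local maximizer, and it is symmetric. If an input in this set has exactly $K$ mass points and is $\lambda$-stationary for some $\lambda\ge0$ with $\lambda(S-\bbE[X^2])=0$, then it is this maximizer. The maximum value is concave in $S$.
\end{thm}

\begin{thm}[Gap to capacity]\label{thm:gap}
Let the noise be Gaussian, with the amplitude constraint only. Fix $t>0$, and let $\varepsilon=\exp(-tA^{2/3})$ and $\tau=\min\{t,(3\pi/2)^{2/3}\}$. Then
\begin{equation}\label{eq:gap}
\lim_{A\to\infty}\frac{K_\varepsilon(A)}{A^{4/3}}
=\frac1{2\pi}\int_{-1}^1\min\{\sqrt t,q(s)\}\,\rmd s
=\frac{\sqrt\tau}{\pi}-\frac{\tau^2}{6\pi^2}.
\end{equation}
\end{thm}

Some consequences and limitations are worth noting.
\begin{itemize}
\item For $\lambda=0$, the system \eqref{eq:stat} has exactly $K^*(A)-1$ solutions with at least two points, one of each cardinality. A stationary input with $K\ge2$ points and rate below $C(A)-\varepsilon$ therefore proves that $K_\varepsilon(A)>K$. We make no claim about the time or precision needed to solve \eqref{eq:stat}.
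\item For Gaussian noise, part 3 of Theorem~\ref{thm:peak} is due to~\cite{Fan}. The proof here is different and covers all admissible noises, including asymmetric ones.
\item Theorem~\ref{thm:peak} applies to the amplitude levels of the noncoherent Rayleigh fading channel $V=Hx+W$, $|x|\le a$, where $H$ and $W$ are independent standard complex Gaussian vectors in $\mathbb C^N$. Indeed, the sufficient statistic $\log\|V\|^2$ equals $\log(1+|x|^2)$ plus log-gamma noise.
\item Log-concavity of the noise is not enough. If $Z$ is uniform on $[0,1]$ and $A=1$, any two equiprobable points at distance at least one attain $C_2(1)=\log2$.
\item By \eqref{eq:gap} and (F1), $K_\varepsilon(A)\sim K^*(A)$ exactly when $t\ge(3\pi/2)^{2/3}$. By monotonicity this extends to all smaller gaps, including the gap $\rme^{-A}$ considered in~\cite{BDeps}.
\end{itemize}

\subsection{The Two Free Zeros}
Fix $K\ge2$ and $\lambda$. Let $P$ be $\lambda$-stationary with mass points $x_1<\dots<x_K$. By \eqref{eq:stat}, $U_P$ vanishes on the list of $2K-2$ points
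\[
\tilde x:=(x_1,\ x_2,x_2,\ \dots,\ x_{K-1},x_{K-1},\ x_K).
\]
Suppose there are no other zeros. Then $x_1$ and $x_K$ are simple zeros, so they equal $-A$ and $A$, and $U_P\ge0$ between them. Hence $P=P^*_\lambda$.

Otherwise, by (Z3), there are exactly two more zeros $u\le v$, which may coincide with mass points. We then call $P$ \emph{full}, with \emph{width} $d:=v-u$. By \eqref{eq:dict} and Proposition~\ref{prop:T}, a full input satisfies
\begin{equation}\label{eq:fix}
x=\theta\,T(\tilde x,u,v),
\end{equation}
and by \eqref{eq:factor},
\begin{equation}\label{eq:sign}
U_P(y)=R(y)\,(y-x_1)(x_K-y)(y-u)(y-v)\prod_{j=2}^{K-1}(y-x_j)^2,\qquad R>0 .
\end{equation}
The amplitude does not appear in \eqref{eq:fix}, so we use $(u,v)$ as the parameter instead.

\begin{lem}\label{lem:family}
Suppose that \eqref{eq:fix} has a solution $x\in\bbR^K$ for one pair $(u,v)$. Then it has exactly one solution $x(u,v)$ for every $(u,v)\in\bbR^2$. This solution is $C^1$, and $\alpha:=\partial_ux$ and $\beta:=\partial_vx$ satisfy
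\begin{equation}\label{eq:ab}
\alpha>0,\qquad\beta>0,\qquad\alpha+\beta\le\theta\mathbf 1,\qquad
\alpha_1\beta_K>\alpha_K\beta_1\ \text{ if }u<v .
\end{equation}
\end{lem}
\begin{proof}
Let the matrix $M$ and the vectors $a,b$ be the derivatives of the right side of \eqref{eq:fix} in $x$, $u$ and $v$. By \eqref{eq:J}, their entries are positive and $M\mathbf 1+a+b=\theta\mathbf 1$. The row sums of $M$ are thus less than one. So the right side strictly decreases distances in $x$ in the maximum norm, and there is at most one solution.

If $x^0$ is a solution for $(u_0,v_0)$, the map for $(u,v)$ sends the cube with center $x^0$ and radius $\max\{|u-u_0|,|v-v_0|\}$ into itself. Brouwer's theorem gives a solution. The implicit function theorem then gives
\[
\alpha=\sum_{k\ge0}M^ka,\qquad\beta=\sum_{k\ge0}M^kb,\qquad
\alpha+\beta=\mathbf 1-(1-\theta)\sum_{k\ge0}M^k\mathbf 1\le\theta\mathbf 1 .
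\]

Now let $u<v$. The entries of a solution are increasing, because those of $T$ are. By \eqref{eq:J}, all $2\times2$ minors of $M$ are positive, and $b_i/a_i$ is strictly increasing in $i$. Put $\rho_i^{(k)}=(M^kb)_i/(M^ka)_i$. By Cauchy--Binet and induction, $\rho^{(k)}_i$ is increasing in $i$ for every $k$. Moreover, each $\rho_i^{(k+1)}$ is a weighted average of the numbers $\rho_j^{(k)}$. The intervals $[\rho_1^{(k)},\rho_K^{(k)}]$ are therefore nested, and they have a common point $\rho$. Thus
\[
(M^kb)_1\le\rho\,(M^ka)_1,\qquad (M^kb)_K\ge\rho\,(M^ka)_K\qquad\text{for all }k,
\]
and at least one inequality is strict for $k=0$. Summing over $k$ gives $\beta_1/\alpha_1<\beta_K/\alpha_K$.
\end{proof}

\begin{lem}\label{lem:order}
Let $P$ and $P'$ be full $\lambda$-stationary inputs with $K$ points, at amplitudes $A$ and $A'$, with widths $d$ and $d'$.
\begin{enumerate}
\item If $d=d'$, then $P=P'$. If $d<d'$, then $A<A'$.
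\item We have $x_1\le u\le v\le x_K$. If $d=0$, then $x_K=-x_1=A$.
\item $P=P^*_\lambda$ if and only if $d=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Part 3 follows from part 2, \eqref{eq:sign} and Lemma~\ref{lem:basic}. We prove parts 1 and 2.

\emph{Case $\lambda=0$.} The ratio $f_P'(y)/f_P(y)$ is a weighted average of the values $(\log g)'(y-x_j)$. For $s\ge x_K$ it is strictly less than $(\log g)'(y-s)$. Hence
\[
U_P'(s)=\int g(y-s)\frac{f_P'(y)}{f_P(y)}\,\rmd y<\int g'(y-s)\,\rmd y=0 .
\]
Likewise $U_P'>0$ on $(-\infty,x_1]$. It follows that
\begin{equation}\label{eq:inside}
-A=x_1<u\le v<x_K=A .
\end{equation}
Since $\theta=1$, translating $(u,v)$ translates $x(u,v)$. Thus $\alpha+\beta=\mathbf 1$, and $x_K-x_1$ is a function $\ell(d)$ of the width alone. By \eqref{eq:ab},
\[
\ell'(d)=\beta_K-\beta_1=\alpha_1\beta_K-\alpha_K\beta_1>0\qquad\text{for }d>0 .
\]
As $2A=\ell(d)$, the inequality $d<d'$ implies $A<A'$. If $d=d'$, the two zero lists are translates of each other. Both have $x_1+x_K=0$, so they coincide, and $P=P'$ by Proposition~\ref{prop:T}.

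\emph{Case $\lambda>0$.} We first show that $u+v=0$. The reflection of $P$ is full and stationary, and its mass points $x_j^-:=-x_{K+1-j}$ form the vector $x(-v,-u)$. If $u+v\ne0$, we may assume by reflection that $u+v>0$. Then $x>x^-$ by \eqref{eq:ab}, and in particular $x_1>-x_K\ge-A$. So $U_P'(x_1)=0$, which means that one of $u,v$ equals $x_1$. Call the other one $w$. Since $U_P'(x_K)\le0$, \eqref{eq:sign} gives $w\le x_K$.

Let $\hat T(x):=T(x_1,x_1,\dots,x_K,x_K)$. Monotonicity of $T$ gives $x\le\theta\hat T(x)$, and reflection gives $x^-\ge\theta\hat T(x^-)$. Therefore
\[
0<x-x^-\le\theta\big(\hat T(x)-\hat T(x^-)\big)\le\theta\,\|x-x^-\|_\infty\mathbf 1,
\]
which is impossible because $\theta<1$.

Hence $u=-v$ and $x=x^-$, and $v=d/2$ determines the zero list and thus $P$. Put $\xi(v):=x_K(-v,v)$ for $v\ge0$. Reflection gives $\alpha_1=\beta_K$ and $\beta_1=\alpha_K$ at $(-v,v)$. So \eqref{eq:ab} yields
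\[
0<\xi'(v)=\beta_K-\alpha_K<1\qquad\text{for }v>0 .
\]
Since $x_K>0$ and $U_P'(x_K)\le0$, \eqref{eq:sign} gives $v\le x_K$. If $v<x_K$, then $U_P'(x_K)\ne0$ and so $x_K=A$. This proves part 2. Finally, if $v<v'$, then $\xi(v)-v>\xi(v')-v'\ge0$. Hence $A=\xi(v)<\xi(v')\le A'$.
\end{proof}

\subsection{Global Optimality}
We now use Lemma~\ref{lem:order} to compare an arbitrary stationary input with the maximizers.

\begin{prop}\label{prop:lagr}
In either setting, for every $K\ge2$ there is $A_K>0$, depending on $g$ and $\lambda$, such that $P^*_\lambda$ has more than $K$ points exactly when $A>A_K$. At $A=A_K$ it has exactly $K$ points. At every amplitude, a $\lambda$-stationary input with exactly $K$ points is the unique maximizer of $I_\lambda$ on $\cP_K(A)$.
\end{prop}
\begin{proof}
Let $\mathcal O$ be the set of $A>0$ for which $P^*_\lambda\notin\cP_K(A)$. Equivalently, the maximum of $I_\lambda$ on $\cP_K(A)$ is less than the unrestricted maximum. Both maxima are continuous in $A$, by rescaling the inputs and Lemma~\ref{lem:basic}. So $\mathcal O$ is open. For $A\in\mathcal O$, every maximizer on $\cP_K(A)$ has exactly $K$ points, is stationary, and differs from $P^*_\lambda$. It is therefore full.

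The set $\mathcal O$ is nonempty. For $\lambda=0$ this holds because $C(A)\ge\log(2A)-h(Z)$, where $h$ is differential entropy, while $C_K(A)\le\log K$. For $\lambda>0$, suppose that $P^*_\lambda\in\cP_K(A)$ for all $A$. Then $0\le I_\lambda(P^*_\lambda)\le\log K-\lambda\bbE[X^2]$, so these inputs are tight. As $A\to\infty$ they have a weak limit point $P$ with at most $K$ points. Their optimality conditions and lower semicontinuity of relative entropy give $\sfD(g(\cdot-x)\|f_P)\le\log K+\lambda x^2$ for all $x$. This contradicts $U_P\to-\infty$.

Let amplitudes in $\mathcal O$ converge to some $\bar A\in[0,\infty)\setminus\mathcal O$. Along a subsequence, corresponding maximizers converge to a maximizer $\bar P$ on $\cP_K(\bar A)$. Each of their potentials has $2K$ zeros, which stay bounded by Lemma~\ref{lem:order}. So $U_{\bar P}$ has $2K$ zeros. By (Z3), $\bar P$ has exactly $K$ points. In particular $\bar A>0$, and $\bar P$ is full. Since $\bar A\notin\mathcal O$, we have $\bar P=P^*_\lambda$, so its width is zero.

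By Lemma~\ref{lem:order}, at most one full input has width zero, and its largest mass point is its amplitude. Hence $\mathcal O$ has exactly one boundary point, $A_K:=\inf\mathcal O>0$. It follows that $\mathcal O=(A_K,\infty)$.

Now let $P$ be stationary with exactly $K$ points at amplitude $A$. If $P=P^*_\lambda$, there is nothing to prove. Otherwise $P$ is full with positive width. Comparing it with $\bar P$ in Lemma~\ref{lem:order} gives $A>A_K$. So every maximizer on $\cP_K(A)$ is full. It has the same amplitude as $P$, hence the same width, and hence it equals $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
Take $\lambda=0$ in Proposition~\ref{prop:lagr}. Since $K^*(A_{K+1})=K+1$, we have $A_{K+1}>A_K$. Since $2\le K^*(A)<\infty$ for every $A$, the thresholds tend to infinity and part 3 follows.

If $A>A_{K-1}$, then $K\le K^*(A)$. By Lemma~\ref{lem:basic}, a maximizer on $\cP_K(A)$ then has exactly $K$ points and is stationary. If $A\le A_{K-1}$, the only maximizer is $P^*$, which has fewer than $K$ points. In both cases Proposition~\ref{prop:lagr} gives part 1.

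A local maximizer is either $P^*$ or a stationary input with exactly $K$ points, so it is the unique global maximizer. If $g$ is even, uniqueness forces symmetry. This is part 2. Part 4 follows from \eqref{eq:sign} and \eqref{eq:inside}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $P$ have at least two points and be $\lambda$-stationary for an arbitrary $\lambda\ge0$. Tweedie's formula $f_P'(y)/f_P(y)=\bbE[X|Y=y]-y$ and \eqref{eq:stat} give
\[
0\ge\bbE[XU_P'(X)]=(2\lambda-1)\bbE[X^2]+\bbE\big[\bbE[X|Y]^2\big].
\]
The last term is positive, so $\lambda<1/2$ and the preceding results apply. If $P$ has exactly $K$ points, it is the unique maximizer of $I_\lambda$ on $\cP_K(A)$. If also $\lambda(S-\bbE[X^2])=0$, then every other $P'\in\cP_K(A)$ with second moment at most $S'$ satisfies
\begin{equation}\label{eq:support}
I(P')\le I_\lambda(P')+\lambda S'<I_\lambda(P)+\lambda S'=I(P)+\lambda(S'-S).
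\end{equation}
Taking $S'=S$ proves the statement about stationary inputs.

Now let $P$ be a local maximizer. We claim that \eqref{eq:support} holds for some $\lambda\ge0$. If $S\ge A^2$, the power constraint is void and Theorem~\ref{thm:peak} gives the claim with $\lambda=0$. Let $S<A^2$. A point mass is not a local maximizer, so $P$ has at least two points. Shrinking $X$ toward zero strictly lowers the second moment and respects the amplitude constraint. The Lagrange multiplier rule therefore applies, and $P$ is $\lambda$-stationary with $\lambda\ge0$ and $\lambda(S-\bbE[X^2])=0$. If $P$ has $K$ points, the claim follows.

The multiplier is unique. Two different multipliers would force $x_j^2=\bbE[X^2]<A^2$ for all $j$, by the first condition in \eqref{eq:stat}, and then $x_j=0$, by the second. If $P$ has fewer than $K$ points, apply the multiplier rule again, adding as a variable the mass at an arbitrary point $x\in[-A,A]$. This gives $U_P(x)\ge0$ with the same $\lambda$. So $P=P^*_\lambda$, and \eqref{eq:support} holds again.

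With $S'=S$, the claim shows that $P$ is the unique global maximizer, and hence symmetric. With general $S'$, it gives a supporting line to the maximum value at every $S$, which proves concavity.
\end{proof}

\subsection{Achievability for Theorem~\ref{thm:gap}}
We use the notation of Section~\ref{sec:flat} and the standard identity
\begin{equation}\label{eq:topsoe}
C(A)-I(P)=\sfD(f_P\|f_{P^*})+\int U^*\,\rmd P ,
\end{equation}
in which both terms are nonnegative. For a set $E$, put $\chi_E:=\int_{AE}\gamma_z\,\rmd z$, so that $0\le\chi_E\le1$.

If $\sqrt t\ge q(0)$, the input $P^*$ gives the upper bound in \eqref{eq:gap}, by (F1). Otherwise fix $r$ with $\sqrt t<r<q(0)$. Let $E$ be a union of two compact intervals in $\{s\ne0:q(s)>r\}$. We replace $P^*$ on $AE$ by a coarser lattice.

Let $\Lambda$ put mass $2\pi/(rn)$ at each multiple of $2\pi/(rn)$. Poisson summation gives $|\varphi*\Lambda-1|\lesssim\rme^{-r^2n^2/2}$. Let $\tilde\chi$ equal $\chi_E$ within distance $n^{5/2}$ of the endpoints of $AE$, and equal the indicator of $AE$ elsewhere. Then $|\tilde\chi-\chi_E|\le\rme^{-n^3/2}$. For large $A$,
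\[
\mu:=(1-\tilde\chi)\mu^*+\tilde\chi\Lambda
\]
is a positive measure on $[-A,A]$. Let $F=\varphi*\mu$. By Lemma~\ref{lem:flat}, Lemma~\ref{lem:loc} applies to $\nu=\Lambda-\mu^*$ for every $z\in AE$. Integrating over $z$ gives
\begin{equation}\label{eq:close}
\|F-F^*\|_\infty\lesssim\rme^{-r^2n^2/2}.
\end{equation}

Let $P=\mu/\mu(\bbR)$, and note that $\mu(\bbR)$ has order $A$. Two applications of $\log x\le x-1$ give
\[
\mu(\bbR)\,\sfD(f_P\|f_{P^*})\le\int\Big(F\log\frac F{F^*}-F+F^*\Big)\le\int(F-F^*)\log\frac F{F^*}.
\]
By \eqref{eq:close} and (F2), the interval $[-A,A]$ contributes $\lesssim\rme^{-r^2n^2}$. Its complement contributes $\lesssim\rme^{-cA^2}$ for some $c>0$. This is because $\mu-\mu^*$ is supported in $E_A$, at distance of order $A$ from $\pm A$, and $|\log(F/F^*)|\lesssim1+y^2$.

Since $U^*$ vanishes on the support of $\mu^*$, Lemma~\ref{lem:flat} also gives $\int U^*\,\rmd P\lesssim\rme^{-r^2n^2}$. By \eqref{eq:topsoe} and $r^2>t$, the gap of $P$ is below $\varepsilon$ for large $A$. Counting its points with (F1), we obtain
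\[
\limsup_{A\to\infty}\frac{K_\varepsilon(A)}{A^{4/3}}\le\frac1{2\pi}\Big(r|E|+\int_{[-1,1]\setminus E}q(s)\,\rmd s\Big),
\]
where $|E|$ is the length of $E$. Let $E$ exhaust $\{s\ne0:q(s)>r\}$, and then let $r\downarrow\sqrt t$. This gives the upper bound in \eqref{eq:gap}.

\subsection{Converse for Theorem~\ref{thm:gap}}
We use the rank argument for trigonometric moment matrices of~\cite{MWY}, of which a localized form appears in~\cite{FBD}. Let $P$ have $K_\varepsilon(A)$ points and gap at most $\varepsilon$. Let $\mu$ be the multiple of $P$ with the same total mass as $\mu^*$. By \eqref{eq:topsoe} and Pinsker's inequality, $\|\varphi*\mu-F^*\|_1\lesssim\rme^{-tn^2/2}$.

Let $E\subset\{0<|s|<1\}$ be a compact interval, and let $0<r'<r<\min\{\sqrt t,\min_Eq\}$. By Lemma~\ref{lem:flat}, Lemma~\ref{lem:loc} applies to $\nu=\mu-\rmd x$ for every $z\in AE$. Hence
\begin{equation}\label{eq:moments}
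\Big|\int_{E_A}\chi_E\,\rme^{\rmi\xi x}\,\rmd\mu-\int\chi_E\,\rme^{\rmi\xi x}\,\rmd x\Big|\lesssim\rme^{-(r^2-r'^2)n^2/2},\qquad|\xi|\le r'n .
\end{equation}
Here we also used $\chi_E\le\rme^{-n^3/2}$ outside $E_A$.

Put $W=A|E|$ and $N=\lfloor r'nW/(2\pi)\rfloor$. Consider the Gram matrices of the functions $\rme^{2\pi\rmi jx/W}$, $0\le j\le N$, under the two measures in \eqref{eq:moments}. These functions are orthogonal on $AE$, where $\chi_E\ge1/3$ for large $A$. So the eigenvalues under $\chi_E\,\rmd x$ are at least $W/3$. The two matrices have polynomial size and their entries differ by a superpolynomially small amount. Therefore the other matrix is also nonsingular, and $P$ has at least $N+1$ points in $E_A$.

For disjoint intervals $E$, the sets $E_A$ are disjoint when $A$ is large. Summing over finitely many intervals gives lower Riemann sums for the integral in \eqref{eq:gap}, and refining them proves the lower bound. The second equality in \eqref{eq:gap} follows by splitting the integral at $1-|s|=2\tau^{3/2}/(3\pi)$. This completes the proof of Theorem~\ref{thm:gap}.

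\section{Conclusions}\label{sec:concl}
For the amplitude-constrained channel with admissible noise, the first-order conditions are sufficient for global optimality at every cardinality $K\ge2$. For Gaussian noise this remains true with an added power constraint. The rates $C_K(A)$, and with them $K_\varepsilon(A)$, are thus determined by finite systems of conditions that have no spurious solutions. For Gaussian noise we also found how $K_\varepsilon(A)$ approaches $K^*(A)$ as $\log(1/\varepsilon)$ grows on the scale $A^{2/3}$.

The row sums in \eqref{eq:J} come from translation invariance, so the proof does not cover the Poisson or binomial channels. It also uses the order of the real line and does not extend to vector inputs. We do not know whether $C_K(A)$ is concave in $K$, or whether the maximizer can be computed in time polynomial in $K$ and the number of digits required.

\appendix[Proof of Lemma~\ref{lem:flat}]
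The weighted identity \eqref{eq:energy} below is adapted from~\cite[Lem.~3.1]{Fan}, where flatness is obtained with an unspecified constant in the exponent.

By compactness, it suffices to prove both bounds on $\mathcal I=[(s-\delta)A,(s+\delta)A]$ for each $s\in E$ and some small $\delta>0$. Fix $r<r_1<r_2<q(s)$. By (F1), if $\delta$ is small and $A$ is large, every spacing of $P^*$ that meets $\mathcal I$ is at most $2\pi/(r_2n)$.

Call $b\ge0$ \emph{attained} if $\int_{\mathcal I}|F^*-1|\lesssim\rme^{-bn^2}$ for some such $\delta$. By (F2), $b=0$ is attained. Suppose that $b$ is attained. Then (F2) gives $\int_{\mathcal I}|\log F^*|\lesssim\rme^{-bn^2}$.

\emph{Step 1: a bound on $U^*$.} Fix $x_0$ in the middle half of $\mathcal I$. The function $U^*$ is entire, and
\[
|U^*(x+\rmi\eta)|\le\rme^{\eta^2/2}\,(\varphi*|\log F^*|)(x).
\]
Put $V(\zeta)=U^*(\zeta)\rme^{-(\zeta-x_0)^2/n^2}$. On the strip $|\operatorname{Im}\zeta|<r_1n$ we have $|V|\lesssim\rme^{(r_1^2/2-b)n^2}$. For $|\operatorname{Re}\zeta-x_0|\le\delta A/4$ this follows from the bound on $\int_{\mathcal I}|\log F^*|$. Elsewhere it follows from the Gaussian factor and $|\log F^*(y)|\lesssim1+y^2$.

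The map $\zeta\mapsto\tanh(\pi(\zeta-x_0)/(4r_1n))$ takes the strip conformally onto the unit disc and sends $x_0$ to zero. Each mass point in $\mathcal I$ is at least a double zero of $V$. For some $c>0$ and all $l\le cn^4$, the $l$th mass point on either side of $x_0$ lies within $2\pi l/(r_2n)$ of $x_0$. Jensen's formula gives
\[
\log\frac{|U^*(x_0)|}{\sup|V|}\le4\sum_{1\le l\le cn^4}\log\tanh\frac{\pi^2l}{2r_1r_2n^2}=-(1+o(1))\,r_1r_2n^2,
\]
where we used $\int_0^\infty\log\tanh x\,\rmd x=-\pi^2/8$. Since $r_2>r_1$, on the middle half of $\mathcal I$ we obtain
\begin{equation}\label{eq:Ubound}
|U^*|\lesssim\rme^{-(b+r_1^2/2)n^2}.
\end{equation}

\emph{Step 2: a better bound on $F^*$.} Let $z$ lie in the middle quarter of $\mathcal I$. By Fubini's theorem,
\begin{equation}\label{eq:energy}
\int\gamma_z\,(F^*-1)\log F^*\,\rmd y=\int\varphi*(\gamma_z\log F^*)\,\rmd\mu^*-\int\gamma_z\log F^*\,\rmd y .
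\end{equation}
By \eqref{eq:Ubound}, Lemma~\ref{lem:loc} applies to $\nu=\log F^*\,\rmd y$, and shows that both terms on the right are $\lesssim\rme^{-(b+r_1^2/2)n^2}$ in absolute value. The product $(F^*-1)\log F^*$ is nonnegative everywhere, and it is at least $(F^*-1)^2/\rme$ on $[-A,A]$. Integrating over $z$ and applying Cauchy--Schwarz shows that $(b+r_1^2/2)/2$ is attained, with $\delta/4$ in place of $\delta$.

Starting from $b=0$, these values increase to $r_1^2/2$. After finitely many steps, $r^2/2$ is attained, which is the first bound of the lemma. The second bound is \eqref{eq:Ubound} with $b=r^2/2$. \hfill$\square$

\end{document}
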